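\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{{\bf 1}_n}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{A Short Convergence Proof for Soft-Residual Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-residual regression combines the softmax unit with the skip connection of a ResNet. Given $A \in \R^{n \times d}$ and $b \in \R^n$, it asks to minimize
\begin{align*}
\| \langle \exp(Ax) + Ax, \one \rangle^{-1} (\exp(Ax) + Ax) - b \|_2^2 .
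\end{align*}
The main theorem of Song, Wang and Yin says that an approximate Newton method reaches Euclidean error $\epsilon$ in $\log(\|x_0 - x^*\|_2/\epsilon)$ iterations, each of time nearly $\nnz(A) + d^\omega$. The printed statement is false, because it mixes this loss with a regularized one.

For each of the two losses, we give a short proof of the claimed accuracy and iteration count, with the smaller time $O(\nnz(A) + d^2)$ per iteration. One Cauchy estimate replaces the long Lipschitz analysis of the Hessian, and the regularized loss needs no Lipschitz bound at all. Our algorithm has a one-time set-up. For the regularized loss, it fits in the claimed time of one iteration whenever the condition number is quasi-polynomial. For the unregularized loss, it takes time $O(d \cdot \nnz(A) + d^\omega)$, which can be larger than that.
\end{abstract}

\section{Introduction}\label{sec:intro}

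Every layer of a Transformer \cite{vsp17} contains a softmax unit and the skip connections of ResNet \cite{hzrs16}. The first of these has a simple regression model.

\begin{definition}[Softmax regression, \cite{dls23}]
For $A \in \R^{n \times d}$ and $b \in \R^n$, minimize $\| \langle \exp(Ax), \one \rangle^{-1} \exp(Ax) - b \|_2^2$ over $x \in \R^d$.
\end{definition}

Song, Wang and Yin \cite{swy23} added the skip connection. We state their problem together with the regularizer used in \cite{dls23}.

\begin{definition}[Soft-residual regression, \cite{swy23}]\label{def:loss}
For $A \in \R^{n \times d}$, $b, w \in \R^n$ and $W := \diag(w)$, the loss and the regularized loss are
\begin{align*}
L(x) := & ~ 0.5 \| \langle \exp(Ax) + Ax, \one \rangle^{-1} (\exp(Ax) + Ax) - b \|_2^2, \\
L_w(x) := & ~ L(x) + 0.5 \|WAx\|_2^2 .
\end{align*}
Each is minimized over the points where the normalizer $\langle \exp(Ax) + Ax, \one \rangle$ is nonzero.
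\end{definition}

Their main theorem concerns a minimizer $x^*$ and an initial point $x_0$ under the following conditions.

\begin{definition}[Conditions of Theorem 9.1 in \cite{swy23}]\label{def:conditions}
Let $R > 4$, $l > 0$, $\epsilon, \delta \in (0, 0.1)$ and $M := n^{1.5} \exp(30R^2)$. The conditions are
\begin{itemize}
\item $\|A\| \leq R$ and $\|x^*\|_2 \leq R$;
\item $b \geq 0$ entrywise and $\|b\|_1 \leq 1$;
\item $w_i^2 \geq 100 + l/\sigma_{\min}(A)^2$ for all $i \in [n]$;
\item $M \|x_0 - x^*\|_2 \leq 0.1 l$.
\end{itemize}
\end{definition}

The claim is that, with probability $1 - \delta$, their Algorithm 1 comes within Euclidean distance $\epsilon$ of $x^*$ in $T = \log(\|x_0 - x^*\|_2/\epsilon)$ iterations, each taking time
\begin{align}\label{eq:budget}
O((\nnz(A) + d^\omega) \cdot \poly(\log(n/\delta))).
\end{align}

\paragraph{Two readings of the theorem}
The printed statement takes $x^*$ to minimize $L$, whereas the weights $w$ in its hypotheses and algorithm belong to $L_w$. This makes it false (Lemma~\ref{lem:printed}). There are two natural repairs, and we treat both.

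The first keeps $L$ and writes out two assumptions that \cite{swy23} make outside the theorem. One is $\nabla^2 L(x^*) \succeq l I_d$, which line 2 of their algorithm assumes through their Definition A.4. The other is a lower bound $\beta$ on the normalizer (their Lemmas 8.2 and 8.3). Their Lipschitz constant $20 \beta^{-5} n^{3.5} \exp(8R^2)$ is at most $M$ only if $\beta \geq \exp(-4.4R^2)$. We need only $\exp(-7R^2)$, and only at $x^*$.

The second takes $x^*$ to minimize $L_w$, as in the theorem of \cite{dls23} that has the same $w$, $M$ and $T$. Here we add no assumption.

\paragraph{Our result}
For both readings, Theorem~\ref{thm:main} gives error $\epsilon$ after $\lceil T \rceil$ iterations of time $O(\nnz(A) + d^2)$. For the loss $F \in \{L, L_w\}$, we fix one matrix $P$ and show that $x \mapsto x - P^{-1} \nabla F(x)$ is a contraction. Both proofs start from the inequality $F(x^*) \leq F(0) \leq 1$.
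\begin{itemize}
\item For $L$, it implies that the loss is at most $32$ in modulus on a complex ball around $x^*$. Cauchy's inequality then bounds the third derivative without computing it.
\item For $L_w$, it places $x^*$ in an explicit ellipsoid. There the prediction is a probability vector, and the regularizer dominates the Hessian.
\end{itemize}

\paragraph{What we do not prove}
We do not bound the \emph{total} time by $T$ times Eq.~\eqref{eq:budget} on every input, because there is a one-time set-up. For $L$, it takes time $O(d \cdot \nnz(A) + d^\omega)$. For $L_w$, it takes the time in Eq.~\eqref{eq:budget} plus $O((\nnz(A) + d^2) \log \kappa)$, where $\kappa$ is the condition number of $WA$. So for $L_w$ the set-up fits inside the first iteration whenever $\log \kappa \leq \poly(\log(n/\delta))$.

The argument of \cite{swy23} does not avoid these costs. For $L$, its sampling lemma needs positive diagonal weights, and the diagonal weights in the Hessian can be negative. For $L_w$, its algorithm fails for large $\kappa$ even with a corrected update (Lemma~\ref{lem:kappa}).

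\paragraph{Roadmap}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:preli} collects notation and tools. Sections~\ref{sec:gradient} and~\ref{sec:hessian} give the first two derivatives. Section~\ref{sec:psd} proves the estimate for $L_w$, and Section~\ref{sec:lip} proves the estimate for $L$. Section~\ref{sec:main} contains the algorithm and the theorem, and Section~\ref{sec:conclusion} concludes. The counterexamples are in Appendix~\ref{sec:counter}, which the proof does not use.

\section{Related Work}\label{sec:related}

This section records where our ingredients come from.

\paragraph{Softmax Regression}
The closest work is \cite{swy23}, and we know of no other proof of its theorem. It follows the plan used for exponential regression in \cite{lsz23} and for softmax regression in \cite{dls23}: expand the Hessian entry by entry, prove that each factor is Lipschitz, and apply a shrinking lemma for approximate Newton steps. The identities in Sections~\ref{sec:gradient} and~\ref{sec:hessian} are directional forms of formulas in \cite{swy23}, and we rederive them. The idea of comparing the Hessian with $A^\top W^2 A$ is from \cite{dls23}. For softmax that comparison holds everywhere. Here the normalizer can vanish, so we restrict it to an ellipsoid that the iteration never leaves.

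\paragraph{Convergence and Optimization}
Newton's method with a fixed matrix is the classical chord method, and our contraction argument is its usual analysis \cite{k95}. Bounding derivatives by a holomorphic extension is also classical \cite{h90}. Computing a Hessian-vector product at the cost of a gradient is described in \cite{p94}.

\paragraph{Sketching}
A sketch is used as a preconditioner in \cite{rt08} and as an approximate Hessian in \cite{pw17}. Measuring the error of such steps in a Hessian norm is standard \cite{ylz21}, while the Euclidean rates of \cite{xyr16} involve the condition number. It is observed in \cite{mbr19} that one sketch suffices on an ellipsoid where all Hessians are comparable. We use the sparse embeddings of \cite{nn13}, with the bounds of \cite{c16}.

\section{Preliminary}\label{sec:preli}

After fixing notation, we define the basic functions in Section~\ref{sub:def} and state the tools in Section~\ref{sub:facts}.

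\paragraph{Notations}
We write $[n] := \{1, \dots, n\}$, $\one$ for the all-ones vector, $e_i$ for the standard basis vectors, and $\circ$ for the entrywise product. The function $\exp$ acts entrywise, and $\log$ is the natural logarithm. For a matrix, $\|\cdot\|$ is the spectral norm and $\nnz$ counts the nonzero entries. For $H \succ 0$, let $\|x\|_H := (x^\top H x)^{1/2}$. We set $\sigma_{\min}(A) := \min_{\|x\|_2 = 1} \|Ax\|_2$, which Definition~\ref{def:conditions} requires to be positive. Throughout, $b \geq 0$ and $\|b\|_1 \leq 1$.

Time is the number of real operations, including evaluations of elementary functions. Multiplying $d \times d$ matrices, or inverting a positive definite one, takes time $O(d^\omega)$. We write time bounds as if $\nnz(A) \geq n$. Zero rows of $A$ affect the gradient only through their number and the sum of their $b_i$, and both can be recorded while reading the input.

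\subsection{Basic Definitions}\label{sub:def}

It is convenient to work with the variable $y = Ax$.

\begin{definition}[Basic functions]
For $y \in \R^n$, let $u(y) := \exp(y) + y$ and $\alpha(y) := \sum_{i=1}^n u(y)_i$. When $\alpha(y) \neq 0$, let
\begin{align*}
f(y) & := \alpha(y)^{-1} u(y), & c(y) & := f(y) - b, \\
K(y) & := I_n - f(y) \one^\top, & \phi(y) & := 0.5 \sum_{i=1}^n c(y)_i^2 .
\end{align*}
Thus $L(x) = \phi(Ax)$. We also let $H := A^\top W^2 A$ and $\kappa := (\lambda_{\max}(H)/\lambda_{\min}(H))^{1/2}$.
\end{definition}

Given $y$ and a direction $v \in \R^n$, we omit the argument $y$ and use primes for derivatives along $y + tv$ at $t = 0$.

\subsection{Basic Facts}\label{sub:facts}

\begin{fact}\label{fac:simplex}
If $p, q \in \R^n$ are nonnegative and have $\ell_1$ norm at most $1$, then $\|p - q\|_2 \leq \sqrt{2}$. In particular, $L(0) = L_w(0) \leq 1$.
\end{fact}
\begin{proof}
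We have $\|p - q\|_2^2 \leq \|p\|_2^2 + \|q\|_2^2 \leq 2$. For the second claim, take $p = f(0) = \one/n$ and $q = b$.
\end{proof}

\begin{fact}[Mean value inequality]\label{fac:chord}
Let $F$ be $C^2$ near a convex set $E \subseteq \R^d$, let $P$ be invertible, and fix a norm on $\R^d$. If $I_d - P^{-1} \nabla^2 F(x)$ has operator norm at most $q$ for all $x \in E$, then $\Phi(x) := x - P^{-1} \nabla F(x)$ is $q$-Lipschitz on $E$.
\end{fact}
\begin{proof}
That matrix is the Jacobian of $\Phi$. Integrate it along a segment.
\end{proof}

\begin{fact}[Cauchy's inequality, \cite{h90}]\label{fac:cauchy}
Let $h$ be holomorphic near the polydisc $\{t \in \mathbb{C}^k : |t_j| \leq \rho \text{ for all } j\}$, with $|h| \leq C$ on it. Then $|\partial_{t_1} \cdots \partial_{t_k} h(0)| \leq C \rho^{-k}$.
\end{fact}

\begin{fact}[Sparse subspace embedding, \cite{c16}]\label{fac:sketch}
For $\delta \in (0, 0.1)$, one can sample a matrix $\Pi$ with $O(d \log(d/\delta))$ rows, $n$ columns and $O(\log(d/\delta))$ nonzeros per column, with the following property. For each $B \in \R^{n \times d}$, with probability at least $1 - \delta$, the matrix $P := (\Pi B)^\top (\Pi B)$ satisfies
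\begin{align*}
0.99 B^\top B \preceq P \preceq 1.01 B^\top B .
\end{align*}
Forming $P$ takes time $O((\nnz(B) + d^\omega) \log(d/\delta))$.
\end{fact}

\section{Gradient}\label{sec:gradient}

In this section, we differentiate the identity $\alpha f = u$ once.

\begin{lemma}\label{lem:gradient}
Wherever $\alpha \neq 0$, we have
\begin{itemize}
\item Part 1. $u' = (\exp(y) + \one) \circ v$ and $\alpha f' = K u'$.
\item Part 2. $\nabla \phi = \alpha^{-1} (\exp(y) + \one) \circ (c - \langle f, c \rangle \one)$.
\item Part 3. $\nabla L(x)$ and $\nabla L_w(x)$ can be computed in time $O(\nnz(A))$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1 follows from $\alpha' f + \alpha f' = u'$ and $\alpha' = \one^\top u'$. Part 2 follows from $\phi' = \langle c, f' \rangle = \alpha^{-1} \langle K^\top c, u' \rangle$. Part 3 follows from $\nabla L(x) = A^\top \nabla \phi(Ax)$ and $\nabla L_w(x) = \nabla L(x) + A^\top W^2 Ax$.
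\end{proof}

\section{Hessian}\label{sec:hessian}

In this section, we differentiate the same identity a second time.

\begin{lemma}\label{lem:hessian}
Wherever $\alpha \neq 0$, we have
\begin{itemize}
\item Part 1. $u'' = \exp(y) \circ v \circ v$ and $\alpha f'' = K u'' - 2 \alpha' f'$.
\item Part 2. $\nabla^2 L(x)$ can be computed in time $O(d \cdot \nnz(A))$.
\end{itemize}
\end{lemma}
\begin{proof}
Part 1 follows from $\alpha'' f + 2 \alpha' f' + \alpha f'' = u''$ and $\alpha'' = \one^\top u''$. For Part 2, column $j$ of $\nabla^2 L(x)$ is $A^\top (\nabla \phi)'$ with $y = Ax$ and $v = A e_j$. The product rule, applied to Part 2 of Lemma~\ref{lem:gradient}, evaluates $(\nabla \phi)'$ in time $O(n)$.
\end{proof}

\section{Regularized Hessian is Positive Definite}\label{sec:psd}

In this section, we compare $\nabla^2 L_w$ with $H$ on an ellipsoid around the origin.

\begin{lemma}\label{lem:psd}
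We have
\begin{itemize}
\item Part 1. If $\|y\|_2 \leq 0.2$, then $\alpha(y) > 0$, $\|\nabla \phi(y)\|_2 \leq 4.5$ and $\|\nabla^2 \phi(y)\| \leq 33$.
\item Part 2. If $w_i^2 \geq 100$ for all $i \in [n]$ and $\|x\|_H \leq 2$, then $\alpha(Ax) > 0$,
\begin{align*}
0.67 H \preceq \nabla^2 L_w(x) \preceq 1.33 H \quad \text{and} \quad \|H^{-1/2} \nabla L_w(0)\|_2 \leq 0.45 .
\end{align*}
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Since $u_i \geq 1 + 2y_i > 0$, we have $\alpha > 0$, and $f$ is a probability vector. If $n = 1$, then $\phi$ is constant. So let $n \geq 2$, in which case $\alpha \geq n - 0.4\sqrt{n} \geq \sqrt{n}$. For a unit vector $v$, the bound $\exp(0.2) \leq 1.25$ gives
\begin{align*}
|\alpha'| \leq \|u'\|_1 \leq 2.25 \sqrt{n} \leq 2.25 \alpha \quad \text{and} \quad \|u''\|_1 \leq 1.25 \leq \alpha .
\end{align*}
By Fact~\ref{fac:simplex}, the vector $c$ and the columns $e_i - f$ of $K$ have length at most $\sqrt{2}$. Hence $\|Ka\|_2 \leq \sqrt{2} \|a\|_1$ for every $a \in \R^n$, and Lemmas~\ref{lem:gradient} and~\ref{lem:hessian} give
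\begin{align}\label{eq:f}
\|f'\|_2 \leq \sqrt{2} \cdot 2.25 \quad \text{and} \quad \|f''\|_2 \leq \sqrt{2} \cdot (1 + 2 \cdot 2.25^2).
\end{align}
Therefore $|\phi'| = |\langle c, f' \rangle| \leq 4.5$, and
\begin{align*}
|\phi''| = \big| \|f'\|_2^2 + \langle c, f'' \rangle \big| \leq 6 \cdot 2.25^2 + 2 < 33,
\end{align*}
where the first step is the product rule, and the second step uses Eq.~\eqref{eq:f} and $\|c\|_2 \leq \sqrt{2}$. Since $\nabla^2 \phi$ is symmetric, maximizing over $v$ proves the claim.

{\bf Proof of Part 2.}
From $H \succeq 100 A^\top A$ we get $\|A H^{-1/2}\| \leq 0.1$, and so $\|Ax\|_2 \leq 0.2$. Now apply Part 1 to $\nabla^2 L_w(x) = H + A^\top \nabla^2 \phi(Ax) A$ and to $\nabla L_w(0) = A^\top \nabla \phi(0)$.
\end{proof}

\section{Hessian is Lipschitz}\label{sec:lip}

In this section, we obtain the Lipschitz constant $M$ from a bound on the values of $L$ alone.

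\begin{lemma}\label{lem:lip}
Let $x^*$ minimize $L$. Suppose that $R > 4$, $\|A\| \leq R$, $\|x^*\|_2 \leq R$ and $|\alpha(Ax^*)| \geq \exp(-7R^2)$. Let $\rho := n^{-1/2} \exp(-9R^2)$. Then $\nabla^2 L$ is $M$-Lipschitz on the ball $\|x - x^*\|_2 \leq \rho$, and $\|\nabla^2 L(x^*)\| \leq M \rho$.
\end{lemma}
\begin{proof}
Let $y^* := Ax^*$ and $a := |\alpha(y^*)|$. Since $L(x^*) \leq L(0) \leq 1$, we have $\|f(y^*)\|_2 \leq \sqrt{2} + \|b\|_2 \leq 3$. That is, $\|u(y^*)\|_2 \leq 3a$.

The formula $L(x) = \phi(Ax)$ defines a holomorphic function on $\{x \in \mathbb{C}^d : \alpha(Ax) \neq 0\}$. Take $x \in \mathbb{C}^d$ with $\|x - x^*\|_2 \leq 4\rho$, and let $y := Ax$. Then $\|y^*\|_2 \leq R^2$ and $\|y - y^*\|_2 \leq 4R\rho \leq 1$, so
\begin{align*}
\|u(y) - u(y^*)\|_1 \leq 4 \exp(R^2) \|y - y^*\|_1 \leq 16 R \exp(-8R^2) \leq 0.5 a,
\end{align*}
where the first step uses $|1 + e^z| \leq 4\exp(R^2)$ for $|z| \leq R^2 + 1$, the second step uses $\|y - y^*\|_1 \leq \sqrt{n} \cdot 4R\rho$, and the last step uses $32R \leq \exp(R^2)$.

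It follows that $|\alpha(y)| \geq 0.5a$ and $\|u(y)\|_2 \leq 3.5a$. Thus $\|f(y)\|_2 \leq 7$ and $|L(x)| \leq 0.5 \cdot (7 + 1)^2 = 32$.

Now let $x$ be real with $\|x - x^*\|_2 \leq \rho$, and let $v_1, \dots, v_k \in \R^d$ be unit vectors with $k \leq 3$. Fact~\ref{fac:cauchy}, applied to $h(t) = L(x + \sum_j t_j v_j)$, gives
\begin{align*}
|\nabla^k L(x)[v_1, \dots, v_k]| \leq 32 \rho^{-k} .
\end{align*}
Since $M = \exp(3R^2) \rho^{-3} \geq 32 \rho^{-3}$, the cases $k = 3$ and $k = 2$ give the two claims.
\end{proof}

\section{Main Result}\label{sec:main}

We can now give the algorithm and prove the theorem. As in \cite{swy23}, the algorithm is told the number of iterations $T$. Any larger value also gives the stated accuracy.

\begin{algorithm}[!ht]
\caption{Chord method for a loss $F \in \{L, L_w\}$ from Definition~\ref{def:loss}.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ChordRegression}{$F, A, b, w, x_0, T, \delta$}
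  \If{$F = L$} \Comment{Set-up for Part 1}
    \State $P \gets \nabla^2 L(x_0)$, and compute $P^{-1}$
    \State $x \gets x_0$
  \Else \Comment{Set-up for Part 2}
    \State Form $P$ by Fact~\ref{fac:sketch} with $B = WA$, and compute $P^{-1}$ (stop if $P$ is singular)
    \State $x \gets x_0 / \max\{1, \|WAx_0\|_2/2\}$ \label{line:project}
    \State Repeat $x \gets x - P^{-1} \nabla F(x)$ for $k_0 := \lceil \log(2 \tr(P) \tr(P^{-1})) \rceil$ steps
  \EndIf
  \For{$t = 1 \to T$}
    \State $x \gets x - P^{-1} \nabla F(x)$
  \EndFor
  \State \Return $\wt{x} \gets x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $x^*$ minimize $F \in \{L, L_w\}$, and assume the conditions of Definition~\ref{def:conditions}. Let $T := \lceil \log(\|x_0 - x^*\|_2/\epsilon) \rceil$, or $T := 0$ if $\|x_0 - x^*\|_2 \leq \epsilon$. In each case below, Algorithm~\ref{alg:main} performs a set-up and $T$ iterations of time $O(\nnz(A) + d^2)$ each, and its output satisfies
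\begin{align*}
\|\wt{x} - x^*\|_2 \leq \epsilon .
\end{align*}
\begin{itemize}
\item Part 1. $F = L$, with $\nabla^2 L(x^*) \succeq l I_d$ and $|\alpha(Ax^*)| \geq \exp(-7R^2)$. The algorithm is deterministic, and the set-up takes time $O(d \cdot \nnz(A) + d^\omega)$.
\item Part 2. $F = L_w$. The guarantees hold with probability at least $1 - \delta$, and the set-up takes time
\begin{align*}
O((\nnz(A) + d^\omega) \log(n/\delta) + (\nnz(A) + d^2) \log \kappa).
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Phi(x) := x - P^{-1} \nabla F(x)$. The domain of $F$ is open, so $\nabla F(x^*) = 0$ and $\Phi(x^*) = x^*$. Once $P^{-1}$ is known, Lemma~\ref{lem:gradient} evaluates $\Phi$ in time $O(\nnz(A) + d^2)$.

{\bf Proof of Part 1.}
Let $E$ be the Euclidean ball of radius $0.1 l/M$ around $x^*$, which contains $x_0$. Lemma~\ref{lem:lip} gives $l \leq \|\nabla^2 L(x^*)\| \leq M\rho$, so this radius is at most $\rho$. By the same lemma, $\|\nabla^2 L(x) - \nabla^2 L(x^*)\| \leq 0.1 l$ on $E$. Hence $P \succeq 0.9 l I_d$, and for $x \in E$,
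\begin{align*}
\|I_d - P^{-1} \nabla^2 L(x)\| \leq \|P^{-1}\| \cdot \|P - \nabla^2 L(x)\| \leq \frac{0.2 l}{0.9 l} < \frac{1}{e} .
\end{align*}
By Fact~\ref{fac:chord}, each step divides the distance to $x^*$ by at least $e$, and so stays in $E$. Thus $\|\wt{x} - x^*\|_2 \leq e^{-T} \|x_0 - x^*\|_2 \leq \epsilon$. The set-up time follows from Part 2 of Lemma~\ref{lem:hessian}.

{\bf Proof of Part 2.}
Let $E := \{x : \|x\|_H \leq 2\}$. It contains $x^*$, because $0.5 \|x^*\|_H^2 \leq L_w(x^*) \leq L_w(0) \leq 1$.

Let $S := H^{-1/2} P H^{-1/2}$. By Fact~\ref{fac:sketch}, $\|S - I_d\| \leq 0.01$ with probability at least $1 - \delta$, and we assume this event. For $x \in E$, let $G := H^{-1/2} \nabla^2 L_w(x) H^{-1/2}$. The operator norm of $I_d - P^{-1} \nabla^2 L_w(x)$ with respect to $\|\cdot\|_H$ is
\begin{align*}
\|S^{-1} (S - G)\| \leq \frac{0.01 + 0.33}{0.99} < \frac{1}{e},
\end{align*}
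where the first step uses Part 2 of Lemma~\ref{lem:psd}. By Fact~\ref{fac:chord}, $\Phi$ is $(1/e)$-Lipschitz on $E$ in this norm. It also maps $E$ into itself, since for $x \in E$ the same lemma gives
\begin{align*}
\|\Phi(x)\|_H \leq \|\Phi(0)\|_H + \frac{2}{e} = \|S^{-1} H^{-1/2} \nabla L_w(0)\|_2 + \frac{2}{e} \leq \frac{0.45}{0.99} + \frac{2}{e} < 2 .
\end{align*}

Line~\ref{line:project} computes the point $\overline{x}$ of $E$ nearest to $x_0$ in $\|\cdot\|_H$. Since $E$ is convex and contains $x^*$, this does not increase the $H$-distance to $x^*$. So for all $k \geq 0$,
\begin{align}\label{eq:rate}
\|\Phi^k(\overline{x}) - x^*\|_H \leq e^{-k} \|\overline{x} - x^*\|_H \leq e^{-k} \|x_0 - x^*\|_H .
\end{align}

Finally, $0.99H \preceq P \preceq 1.01H$ gives $\kappa^2 \leq 2 \tr(P) \tr(P^{-1}) \leq 3 d^2 \kappa^2$. Hence $e^{k_0} \geq \kappa$ and $k_0 = O(\log(2d\kappa))$. Converting Eq.~\eqref{eq:rate} to the Euclidean norm costs a factor $\kappa$, so
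\begin{align*}
\|\wt{x} - x^*\|_2 \leq \kappa e^{-k_0 - T} \|x_0 - x^*\|_2 \leq \epsilon .
\end{align*}
The set-up consists of one sketch, one inversion, one rescaling and $k_0$ evaluations of $\Phi$. Since $d \leq n$, it takes the stated time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For both losses, convergence follows from the mean value inequality and one short estimate: Lemma~\ref{lem:lip} for $L$, and Lemma~\ref{lem:psd} for $L_w$.

The proof for $L_w$ never uses $R$, $M$ or the condition on $x_0$, so that convergence is global. Moreover, $H \succeq l I_d$ and $\|\overline{x} - x^*\|_H \leq 4$. By Eq.~\eqref{eq:rate}, any $k \geq \log(4/(\epsilon \sqrt{l}))$ steps therefore give Euclidean error $\epsilon$ from every initial point, whatever $\kappa$ is.

We leave open whether the set-up can be brought within Eq.~\eqref{eq:budget} on all inputs. For $L_w$, this means removing the term $\log \kappa$. For $L$, it means avoiding the one exact Hessian.

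\appendix

\section{Limits of the Approximate Newton Method}\label{sec:counter}

Section~\ref{sub:printed} shows why the printed theorem needs a repair, and Section~\ref{sub:kappa} shows why $\log \kappa$ appears. Algorithm 1 of \cite{swy23} performs $T + 1$ updates
\begin{align}\label{eq:old}
x \gets x + (A^\top \wt{D} A)^{-1} g(x).
\end{align}
Here $g(x) = A^\top (\langle c, f \rangle f + f \circ c)$ and $D = W^2 + \alpha^{-1} \diag((K^\top c) \circ \exp(y))$, evaluated at $y = Ax$. The diagonal matrix $\wt{D}$ comes from a sampler, whose guarantee on success is $0.99 A^\top D A \preceq A^\top \wt{D} A \preceq 1.01 A^\top D A$.

In both examples we take
\begin{align*}
n = 2, \quad b = (0.5, 0.5)^\top, \quad R = 5, \quad l = 1, \quad W^2 = \lambda I_2, \quad \|x_0 - x^*\|_2 = r := 0.1/M, \quad \epsilon = r/e^2 .
\end{align*}
The number of updates is then a constant $k \geq 1$, and Definition~\ref{def:conditions} holds for all large $\lambda$.

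\subsection{The Printed Statement}\label{sub:printed}

\begin{lemma}\label{lem:printed}
Theorem 9.1 of \cite{swy23} is false as printed. It stays false under the extra assumptions in Part 1 of Theorem~\ref{thm:main}, and also if $g$ is replaced by $-\nabla L$.
\end{lemma}
\begin{proof}
Let $A = (1, -1)^\top$. Then $\alpha(Ax) = 2\cosh x$ and
\begin{align*}
L(x) = \Big( \frac{x + \sinh x}{2 \cosh x} \Big)^2 .
\end{align*}
The unique minimizer is $x^* = 0$, with $L''(0) = 2$ and $\alpha(0) = 2$. Let $x_0 = r$. On $[-1, 1]$, both $g$ and $D - W^2$ are bounded independently of $\lambda$. So whenever the sampler succeeds, each update in Eq.~\eqref{eq:old} moves $x$ by $O(1/\lambda)$. As $\lambda \to \infty$, the final error tends to $r > \epsilon$.
\end{proof}

\subsection{The Condition Number}\label{sub:kappa}

\begin{lemma}\label{lem:kappa}
Let $x^*$ minimize $L_w$, and replace $g$ by $-\nabla L_w$. For every $\kappa \geq 1$ and $k \geq 1$, there are an instance with condition number $\kappa$ that satisfies Definition~\ref{def:conditions}, and matrices $\wt{D}$ that meet the sampler's guarantee, for which
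\begin{align*}
\|x_k - x^*\|_2 \geq 0.5 \cdot 101^{-k} \cdot \kappa \cdot \|x_0 - x^*\|_2 .
\end{align*}
\end{lemma}
\begin{proof}
Let
\begin{align*}
A = \begin{pmatrix} 1 & 1/\kappa \\ 1 & -1/\kappa \end{pmatrix}, \quad x_0 = (r, 0)^\top, \quad \wt{D} = \diag(1.01, 1) \cdot D .
\end{align*}
Since $L_w(0) = 0$, we have $x^* = 0$. As $A$ is invertible, the update in the variable $y = Ax$ is
\begin{align*}
y \gets y - \wt{D}^{-1} (\lambda y + \nabla \phi(y)) = \diag(1/101, 0) \cdot y + O(1/\lambda),
\end{align*}
uniformly for $\|y\|_2 \leq 0.2$. Start from $Ax_0 = (r, r)^\top$ and let $\lambda \to \infty$. Then $Ax_k \to (101^{-k} r, 0)^\top$, that is, $x_k \to 0.5 \cdot 101^{-k} r \cdot (1, \kappa)^\top$. Since $\|(1, \kappa)\|_2 > \kappa$, every sufficiently large $\lambda$ works.
\end{proof}

So under the sampler's guarantee alone, the update in Eq.~\eqref{eq:old} can need $\Omega(\log \kappa)$ steps to halve the Euclidean error. This is a limit of that method, and not a lower bound for all algorithms.

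\end{document}
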